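# The limits of interval value iteration for reachability in bounded-parameter Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interval value iteration updates a lower bound on a reachability probability using the actions that are best for the current upper bound. Wu and Koutsoukos stated that it converges monotonically to the optimal interval, in polynomially many steps. We show that these statements fail, and determine exactly which numbers the lower bound can converge to, for finite rational models, the optimistic order and exact arithmetic. The limits at a single state are the limit-computable reals in $[0,1]$, and the nondecreasing limits are the left-computable ones. When the iteration converges at every state, the limits are the computable reals in $[0,1]$. They are the rationals in $[0,1]$ when the model always terminates, when no transition can vanish, or when the iteration is nondecreasing at every state. Even if all three conditions hold and the limit is correct, no computable function of the model size bounds the number of steps needed for an error below $1/4$.

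*Keywords:* Reachability analysis; Bounded-parameter Markov decision processes; Value iteration; Computable real numbers

## 1. Introduction

A Bounded-parameter Markov Decision Process (BMDP) specifies each transition probability by an interval [1]. A policy therefore has an interval of probabilities of reaching a destination. The optimistic order compares such intervals by their upper endpoints and breaks ties by their lower endpoints. Interval value iteration applies this order at every update. Wu and Koutsoukos studied it without discounting. They stated that it converges pointwise and monotonically to the optimal interval [2, Theorem 4], and that polynomially many steps suffice [2, Theorem 6].

This note asks how much of those guarantees can hold. The upper iterates do converge as stated. The argument for the lower iterates, however, treats the set of selected actions as fixed, whereas the algorithm recomputes it at every step. Section 2 gives a small example with a wrong limit. Our main result then classifies all possible limits of the lower iterates at a state $s$.

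| Condition | Possible limits in $[0,1]$ |
|---|---|
| convergence at $s$ | exactly the limit-computable reals |
| nondecreasing convergence at $s$ | exactly the left-computable reals |
| convergence at every state | exactly the computable reals |
| nondecreasing convergence at every state | exactly the rationals |
| convergence at $s$ in a stopping or fixed-support model | exactly the rationals |

Section 3 establishes the restrictions, and Section 4 constructs matching models. For instance, there is a finite BMDP with arbitrarily short intervals in which the optimal interval at a state is $[1,1]$, while the lower iterates there increase to a number that encodes the halting problem. Such a limit is possible only if the iteration diverges at some other state. Section 5 shows that the polynomial bound cannot be replaced by any computable bound, and finds the complexity of deciding convergence.

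Earlier analyses mostly concern one endpoint at a time. The best-case reachability probability can be computed in polynomial time [3], and so can the discounted worst-case value, even when the discount factor is given in binary [4]. Haddad and Monmege [5] analyze stopping criteria and rates for value iteration, which can be exponentially slow but has the correct rational limit. Abate et al. [6] break ties between worst-case optimal policies in a separate second phase, and our examples do not affect methods of that kind. Value iteration in general-sum games, where one player's choices govern the other's updates, is known to cycle [7]. We know of no earlier description of the limits of interval value iteration.

The closest lower bound is due to Balaji et al. [8]: deciding whether value iteration selects a given action at a step given in binary is EXPTIME-complete. Decidable cases of a related question about unbounded runs appear in [9]. Our Lemma 6 follows the method of [8], which simulates counter programs by Bellman updates and removes subtraction with offsets, an idea credited there to Allender et al. It also uses the familiar simulation of machines by recurrent networks [10]. Lemma 2 uses the classical fact that stochastic matrices shrink the range of a vector. The new ingredients are the arithmetic restrictions of Section 3 and the storage of numbers in lower bounds in Lemma 7.

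## 2. Interval value iteration

A BMDP has a finite state set $Q$ containing a destination $t$ and an absorbing terminal state $r$. The destination moves to $r$. The other states are called *ordinary*. Each ordinary state $s$ has a finite nonempty set of actions, and each action $a$ assigns a closed interval with rational endpoints to every successor. The distributions that respect these intervals form a rational polytope $\mathcal P(s,a)$, assumed nonempty. Actions can be repeated if a common action set is wanted.

A *member MDP* chooses one distribution from each polytope. The interval of a stationary policy at $s$ runs from its least to its greatest probability of reaching $t$ over all member MDPs. The *optimal interval* at $s$ is the largest of these intervals in the optimistic order.

Let $L_0=U_0$ be the indicator of $t$. Interval value iteration keeps both bounds equal to $1$ at $t$ and to $0$ at $r$. At an ordinary state it sets

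$$U_{n+1}(s)=\max_a\ \max_{p\in\mathcal P(s,a)}p\cdot U_n,\qquad L_{n+1}(s)=\max_{a\in\rho_n(s)}\ \min_{p\in\mathcal P(s,a)}p\cdot L_n, \tag{1}$$

where $\rho_n(s)$ is the set of actions attaining $U_{n+1}(s)$. The pair $[L_n,U_n]$ is the iterate $\hat V^{n+1}$ of [2]. We have $0\le L_n\le U_n\le1$. The upper update is monotone and continuous, and $U_1\ge U_0$, so $U_n$ increases to a fixed point $U^*$ of that update.

The finiteness and sign assumptions of [2] hold in every reachability model. We will refer to three further assumptions, each imposed only where stated.

**Assumption 1 (accessibility).** There is a member MDP in which every policy reaches $r$ with probability one from every state.

**Assumption 2 (stopping).** In every member MDP, every policy reaches $r$ with probability one from every state.

**Assumption 3 (fixed support).** Every interval is $[0,0]$ or has a positive lower endpoint.

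Assumption 1 makes the terminal state accessible under every policy, as required in [2, Assumption 4]. Assumption 2 is the strongest reading of that requirement.

**Example 1.** State $s$ has two actions. Action $a$ moves to $t$ and to $r$ with probabilities in $[1/4,3/4]$. Action $b$ moves to a state $q$, which goes to $q,t,r$ with probabilities $1/2,3/8,1/8$. The optimal interval at $s$ is $[3/4,3/4]$, attained by $b$. However, $U_n(q)=\frac34(1-2^{-n})<\frac34$, so $b$ is never selected and $L_n(s)=1/4$ for all $n\ge1$. All three assumptions hold.

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. It is *left-computable* if the sequence can be taken nondecreasing, and *computable* if its $n$th term can be taken within $2^{-n}$ of the limit. These classes are successively strictly smaller [11,12]. For example, the sum of $2^{-i}$ over the indices $i\ge1$ of halting programs is left-computable but not computable.

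## 3. Restrictions on the limit

In the lower update of (1), choose an optimal action in $\rho_n(s)$ and a minimizing vertex of its polytope, by a fixed rule. Give $t$ and $r$ identity rows. Then

$$L_{n+1}=P_nL_n, \tag{2}$$

where $(P_n)$ is a computable sequence drawn from a finite set of rational stochastic matrices.

More generally, call $(x_n)$ an *averaging sequence* if $x_0$ is rational and $x_{n+1}=P_nx_n$, with the $P_n$ drawn from a finite set of rational stochastic matrices. The first lemma treats convergence of the whole vector.

**Lemma 2.** *Suppose an averaging sequence $(x_n)$ converges to $x$.*

(a) *If the sequence is computable, every coordinate of $x$ is computable.*

(b) *If $x_{n+1}\ge x_n$ for all large $n$, then $x$ is rational.*

To treat a single coordinate, we say that the sequence *drains into* a set $Z$ if there is a $k$ such that, for all large $n$,

- the rows of $P_n$ indexed by $Z$ are supported on $Z$, and
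- every row of $P_{n+k-1}\cdots P_n$ gives positive mass to $Z$.

**Lemma 3.** *Suppose an averaging sequence drains into $Z$ and converges on $Z$ to rational limits. Then every coordinate that converges has a rational limit.*

A stopping model drains into $\{t,r\}$. In a fixed-support model some policies may never terminate, and the appropriate set is found from the upper iterates.

**Lemma 4.** *Suppose Assumption 3 holds, and let $Z=\{s: U_n(s)=U^*(s)\text{ for some }n\}$. Then the sequence (2) drains into $Z$ and converges on $Z$ to rational limits.*

These lemmas give one half of the classification.

**Theorem 5.** *Suppose $L_n(s)\to\alpha$ at some state $s$.*

(a) *The number $\alpha$ is limit-computable. It is left-computable if $L_n(s)$ is nondecreasing.*

(b) *If $L_n$ converges at every state, $\alpha$ is computable.*

(c) *If $L_n$ is nondecreasing at every state, or Assumption 2 holds, or Assumption 3 holds, then $\alpha$ is rational.*

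Every rational $\alpha\in[0,1]$ occurs under all the conditions in (c): take a single ordinary state that moves to $t$ with probability $\alpha$ and otherwise to $r$.

## 4. Prescribing the limit

The constructions have two parts. The upper iterates run a program and select actions. The lower iterates store numbers and apply the operations that those actions describe.

We use deterministic counter machines [13] with an input $m$ in the first counter and zero in the others. An instruction can do one of four things:

- increment a counter and jump;
- test a counter for zero, decrement it if it is positive, and branch on the result;
- print a letter and jump;
- halt.

Let $\Gamma$ consist of the printable letters, an idle letter $\circ$ and a halting letter $\dashv$. The *trace* $w_1,w_2,\ldots$ of a run is defined as follows. If step $j\ge1$ prints $\sigma$, then $w_{2j}=\sigma$. If step $j$ halts, then $w_n={\dashv}$ for all $n\ge2j$. All other letters are $\circ$.

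**Lemma 6.** *From a counter machine and its input one can compute an exact MDP, with distinguished states $c_\sigma$ for $\sigma\in\Gamma$, such that:*

(a) *every action at an ordinary state moves to $t$ with probability at least $1/2$ and to $r$ with probability $0$;*

(b) *for every $n\ge1$, the letter $w_n$ is the unique maximizer of $U_n(c_\sigma)$ over $\sigma\in\Gamma$.*

*The sets of states and actions do not depend on the input.*

In this MDP we have $L_n=U_n$, because all intervals are points. Fix a rational $\varepsilon\in(0,1)$ and put

$$v_n=\max_\sigma U_n(c_\sigma),\qquad u_0=0,\qquad u_{n+1}=(1-\varepsilon)u_n+\varepsilon v_n. \tag{3}$$

By (a), $1-2^{-n}\le v_n\le1$. Hence $u_n\to1$, uniformly over all machines and inputs.

We now add *registers* $x_0,\ldots,x_d$, which are states with action set $\Gamma$. For each $\sigma$ and each $i\ge1$, let $A_\sigma(i,\cdot)$ be a rational distribution on $\{0,\ldots,d\}$. The transitions are as follows, with $[0,0]$ for all those not listed.

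- At $x_0$, action $\sigma$ stays with probability $1-\varepsilon$ and moves to $c_\sigma$ with probability $\varepsilon$.
- At $x_i$ with $i\ge1$, action $\sigma$ has the interval $[0,\varepsilon]$ for $c_\sigma$, and the interval $[(1-\varepsilon)A_\sigma(i,j),\,A_\sigma(i,j)]$ for $x_j$.

The maximizing distribution takes the uncertain transition to $c_\sigma$ and so reads the trace. The minimizing distribution avoids it and so preserves the stored numbers.

**Lemma 7.** *The resulting BMDP satisfies Assumption 1, and its intervals have length at most $\varepsilon$. The sequence $(u_n)$ is nondecreasing, and $L_n(x_0)=u_n$. For $i\ge1$ we have $L_1(x_i)=0$ and*

$$L_{n+1}(x_i)=\sum_{j=0}^d A_{w_n}(i,j)\,L_n(x_j)\qquad(n\ge1). \tag{4}$$

Suitable choices of the program and of the $A_\sigma$ complete the classification.

**Theorem 8.** *For every rational $\varepsilon\in(0,1)$, each of the following is realized by a BMDP that satisfies Assumption 1 and has intervals of length at most $\varepsilon$. The numbers of states and actions are bounded by an absolute constant.*

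(a) *Given a limit-computable $\alpha\in[0,1]$, we have $L_n(s)\to\alpha$ at a state $s$ whose optimal interval is $[1,1]$. If $\alpha$ is left-computable, $L_n(s)$ can be made nondecreasing.*

(b) *Given a computable $\alpha\in[0,1]$, the iteration converges at every state, and $L_n(s)\to\alpha$ at some state $s$.*

By Theorem 5(c), an irrational limit requires a nontrivial interval with lower endpoint zero, such as the intervals $[0,\varepsilon]$ used here.

## 5. Computational complexity

One might hope to keep a bound on the number of steps for those models on which the iteration is monotone and correct. The next theorem rules this out.

**Theorem 9.** *Consider BMDPs that satisfy Assumptions 2 and 3 and on which the iteration is nondecreasing at every state.*

(a) *It is undecidable whether the iteration converges to the optimal intervals.*

(b) *Among the models on which it does, no computable function of the encoding length bounds the first step at which all errors are below $1/4$.*

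*Both statements hold for fixed sets of states and actions, with only one uncertain state–action pair.*

The distinction between one state and all states also appears in the problem of deciding convergence. We use the standard notation for the arithmetical hierarchy [14]. In particular, $\emptyset''$ is the halting problem for machines with a halting oracle.

**Theorem 10.** (a) *Deciding whether $L_n(s)$ converges, given a BMDP and a state $s$, is $\Pi^0_3$-complete.*

(b) *Deciding whether $L_n$ converges at every state of a given BMDP is Turing equivalent to $\emptyset''$.*

Thus convergence at one state is strictly harder to decide than convergence at all states.

## 6. Conclusions

Theorems 5 and 8 determine the possible limits of the lower bound in optimistic interval value iteration. Termination or fixed supports force these limits to be rational. By Example 1 and Theorem 9, they guarantee neither correctness nor a computable number of steps. These results concern the simultaneous update (1), and do not imply that optimal intervals are hard to compute by other methods. We have not treated the pessimistic order, and we make no claim that the constructions survive rounding.

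## Appendix A. Proofs

**Proof of Lemma 2.** Choose $N$ so that every matrix $P_n$ with $n\ge N$ occurs infinitely often. Passing to the limit along its occurrences gives $P_nx=x$ for $n\ge N$.

Let $1,\theta_1,\ldots,\theta_k$ be a basis, over $\mathbb Q$, of the span of $1$ and the coordinates of $x$. If $k=0$ there is nothing to prove. Otherwise write

$$x(s)=c(s)+h(s)\cdot\theta,\qquad c(s)\in\mathbb Q,\quad h(s)\in\mathbb Q^k.$$

The matrices are rational and the basis is linearly independent. So for $n\ge N$ the equation $P_nx=x$ splits into

$$P_nc=c,\qquad h(s)=\sum_qP_n(s,q)\,h(q).$$

Let $e$ be a vertex of the convex hull of the points $h(s)$, and let $C=\{s:h(s)=e\}$. Since $e$ is an extreme point, the second equation shows that the rows of $P_n$ indexed by $C$ are supported on $C$. The rational vectors $y_n=x_n-c$ satisfy $y_{n+1}=P_ny_n$. Hence the intervals

$$\Big[\min_{s\in C}y_n(s),\ \max_{s\in C}y_n(s)\Big],\qquad n\ge N, \tag{A.1}$$

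are nested. They shrink to $e\cdot\theta$, because $y_n(s)\to e\cdot\theta$ for every $s\in C$.

For (a), a program containing the finite data $N,c,C$ can compute (A.1) until it is as short as required. Thus $e\cdot\theta$ is computable. For (b), the right endpoint of (A.1) is eventually nondecreasing as well as nonincreasing. It is then constant, so $e\cdot\theta$ is rational.

Finally, every $h(s)$ is a convex combination of the vertices $e$ with rational weights. Both conclusions therefore pass to $x(s)$. □

**Proof of Lemma 3.** Suppose $x_n(s)\to\alpha$. There are finitely many products of $k$ matrices. So there is a $\delta>0$ such that, for all large $n$ and all $j$, every row of $P_{n+j-1}\cdots P_n$ has mass at most $(1-\delta)^{\lfloor j/k\rfloor}$ outside $Z$.

The sequence $(x_n)$ is bounded. A diagonal argument gives times $n_i\to\infty$, a vector $y$ and matrices $R_0,R_1,\ldots$ such that $x_{n_i}\to y$ and, for each $j$, $P_{n_i+j}=R_j$ for all large $i$. Let $\mu_j$ be row $s$ of $R_{j-1}\cdots R_0$. Then

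$$\mu_j\cdot y=\lim_i x_{n_i+j}(s)=\alpha\qquad(j\ge1).$$

Consequently $\mu\cdot y=\alpha$ for every $\mu$ in the affine hull $H$ of the $\mu_j$. Since the $\mu_j$ are rational, $H$ is defined by finitely many rational linear equations.

Any accumulation point of $(\mu_j)$ lies in $H$ and vanishes outside $Z$. The rational linear system "$\mu\in H$ and $\mu=0$ outside $Z$" thus has a real solution, and so it has a rational solution $\mu$. Since $y$ is rational on $Z$, the number $\alpha=\mu\cdot y$ is rational. □

**Proof of Lemma 4.** Under Assumption 3, all distributions in $\mathcal P(s,a)$ have the same support, which we call the support of $a$. The sets $Z_n=\{s:U_n(s)=U^*(s)\}$ contain $t$ and $r$ and increase with $n$. Choose $N$ with $Z_N=Z$.

*Step 1: behavior on $Z$.* Let $s\in Z_{n+1}$ be ordinary, let $a\in\rho_n(s)$, and let $p\in\mathcal P(s,a)$ maximize $p\cdot U_n$. Then

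$$U^*(s)=p\cdot U_n\le p\cdot U_{n+1}\le p\cdot U^*\le U^*(s).$$

Equality holds throughout. Hence the support of $a$ lies in $Z_n$, and $a\in\rho_{n+1}(s)$.

We claim that $L_{n+1}\ge L_n$ on $Z_n$. This is clear for $n=0$. Assume it for $n$, take an ordinary $s\in Z_{n+1}$, and let $a\in\rho_n(s)$ attain $L_{n+1}(s)$. The preceding paragraph gives

$$L_{n+2}(s)\ge\min_{p\in\mathcal P(s,a)}p\cdot L_{n+1}\ge\min_{p\in\mathcal P(s,a)}p\cdot L_n=L_{n+1}(s),$$

which proves the claim.

For $n\ge N$, the rows of $P_n$ indexed by $Z$ are therefore supported on $Z$, and the restriction of $L_n$ to $Z$ is a bounded nondecreasing averaging sequence. Its limit is rational by Lemma 2(b).

*Step 2: decay of the upper error.* Put $E_n=U^*-U_n$. At an ordinary state,

$$E_{n+1}(s)=\min_p\big\{U^*(s)-p\cdot U^*+p\cdot E_n\big\},$$

where $p$ ranges over the vertices of the polytopes at $s$. The finitely many numbers $U^*(s)-p\cdot U^*$ are nonnegative, and at least one is zero. Since $E_n\to0$, we may enlarge $N$ so that, for $n\ge N$, the minimum is attained where this number is zero. Thus $E_{n+1}=\Phi(E_n)$ for $n\ge N$, with a fixed map $\Phi$ that is monotone and positively homogeneous.

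Since $E_n$ decreases to zero, there is an $m\ge1$ with $E_{N+m}\le E_N/2$. Applying $\Phi$ repeatedly gives

$$E_{n+m}\le E_n/2\qquad(n\ge N). \tag{A.2}$$

*Step 3: draining.* Let $k=m|Q|$, and fix $n\ge N$ and a state $s_k$. We choose $s_{k-1},\ldots,s_0$ in turn so that

$$P_{n+j}(s_{j+1},s_j)>0,\qquad E_{n+j}(s_j)\le E_{n+j+1}(s_{j+1}). \tag{A.3}$$

If $s_{j+1}\in\{t,r\}$, take $s_j=s_{j+1}$. Otherwise let $a\in\rho_{n+j}(s_{j+1})$ be the action used by $P_{n+j}$, and let $p$ be its maximizing distribution for $U_{n+j}$. Then

$$E_{n+j+1}(s_{j+1})=U^*(s_{j+1})-p\cdot U_{n+j}\ge p\cdot E_{n+j}.$$

Some $s_j$ in the support of $p$ therefore satisfies the second condition in (A.3). It satisfies the first by Assumption 3.

Two of the $|Q|+1$ states $s_0,s_m,\ldots,s_k$ coincide, say $s_i=s_j=q$ with $j\ge i+m$. By (A.3) and (A.2),

$$E_{n+i}(q)\le E_{n+j}(q)\le E_{n+i}(q)/2.$$

Hence $E_{n+i}(q)=0$, and (A.3) gives $E_n(s_0)=0$. So $s_0\in Z$, and row $s_k$ of $P_{n+k-1}\cdots P_n$ gives it positive mass. □

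**Proof of Theorem 5.** Part (a) holds because (1) defines a computable sequence of rational vectors. Part (b) follows from Lemma 2(a), and the nondecreasing case of (c) from Lemma 2(b). Under Assumption 3, apply Lemmas 3 and 4.

Under Assumption 2, every nonempty set of ordinary states contains a state at which all feasible distributions of all actions leave the set with positive probability. Otherwise some member MDP and policy would stay in the set forever. Removing such states one at a time orders the ordinary states so that every feasible distribution gives positive mass to an earlier state or to $\{t,r\}$. Hence (2) drains into $\{t,r\}$ with $k=|Q|$, and Lemma 3 applies. □

**Proof of Lemma 6.** *Step 1: an integer recurrence.* We use the following variables, all zero at time $0$: a start flag $e$, a variable $\kappa$ for each counter, flags $f_\ell$ and $g_\ell$ for each instruction $\ell$, and a flag $z_\ell$ for each test. Write $[x]_+=\max(x,0)$, and let $m_\kappa$ be the initial content of counter $\kappa$. All variables are updated simultaneously by

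$$e\leftarrow1,\qquad g_\ell\leftarrow[f_\ell]_+,\qquad z_\ell\leftarrow[f_\ell-\kappa]_+\quad(\ell\text{ tests }\kappa),$$

$$\kappa\leftarrow\Big[\kappa+m_\kappa(1-e)+\sum_{\ell\text{ increments }\kappa}f_\ell-\sum_{\ell\text{ tests }\kappa}f_\ell\Big]_+.$$

The new value of $f_\ell$ is the positive part of the sum of these terms:

- $1-e$, if $\ell$ is the initial instruction;
- $g_i$, for each increment or print instruction $i$ that jumps to $\ell$;
- $z_i$, for each test $i$ whose zero branch is $\ell$;
- $g_i-z_i$, for each test $i$ whose nonzero branch is $\ell$;
- $f_\ell$, if $\ell$ is a halting instruction.

An induction on $j$ gives the following description, up to the halting step. At time $2j-1$, the vector $f$ indicates the instruction of step $j$, the counters have their values before that step, and $g=z=0$. If that instruction does not halt, then at time $2j$ we have $f=0$, the counters are updated, $g$ indicates the instruction, and $z$ records whether it was a test that found zero. If it halts, $f$ keeps its value forever.

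For $\sigma\ne\circ$, let $o_\sigma$ be the sum of the $f_\ell$ over the instructions that print $\sigma$, or over the halting instructions if $\sigma={\dashv}$. At time $n-1$, the value of $o_\sigma$ is $1$ if $w_n=\sigma$ and $0$ otherwise.

*Step 2: removing subtraction.* Replace each variable $x$ by two variables $x^+$ and $x^-$, and add a variable $\iota$ with update $\iota\leftarrow\iota$. All of these start at $1$. Each update in Step 1 is the positive part of an integer affine form. Substitute $x^+-x^-$ for every $x$, and multiply the constant term by $\iota$. The form becomes $F-G$, where $F$ and $G$ are linear forms with nonnegative integer coefficients. Use the updates

$$x^+\leftarrow F,\qquad x^-\leftarrow\min(F,G).$$

Since $F-\min(F,G)=[F-G]_+$, the identity $x=x^+-x^-$ holds at all times.

Let $o_\sigma^\pm$ be the corresponding sums of the $f_\ell^\pm$. Add variables $c_\sigma$, also starting at $1$, with

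$$c_\circ\leftarrow2\sum_{\tau\ne\circ}o_\tau^+,\qquad c_\sigma\leftarrow\iota+2o_\sigma^-+2\sum_{\tau\ne\circ,\sigma}o_\tau^+\quad(\sigma\ne\circ).$$

For $n\ge1$ and $\sigma\ne\circ$, the difference $c_\sigma-c_\circ$ at time $n$ equals $1-2o_\sigma$ at time $n-1$. This is $-1$ if $w_n=\sigma$ and $1$ otherwise. So $w_n$ is the unique minimizer of $c_\sigma$ at time $n$.

*Step 3: the MDP.* Every update is now a minimum of one or two linear forms with nonnegative coefficients. Let $K$ be twice the largest coefficient sum of these forms. Create a state for each variable, with an action for each form in its update. The action moves to each variable with probability equal to its coefficient divided by $K$, and to $t$ with the remaining probability. This gives (a).

Let $y_n$ be the vector of variables at time $n$. Induction gives $1-U_n=K^{-n}y_n$ on the ordinary states, which proves (b). The input affects only the coefficients. □

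**Proof of Lemma 7.** The MDP of Lemma 6 has no transitions to the registers, so its iterates are unchanged. We have $u_1=0<v_1$, and $(v_n)$ is nondecreasing. By (3) and induction, $u_n<u_{n+1}<v_n$ for all $n\ge1$.

We show that $U_n(x_i)=u_n$ for all $i$. At times $0$ and $1$, both bounds vanish on all registers. Suppose the equality holds at a time $n\ge1$. The upper value of action $\sigma$ is then

$$u_n+\varepsilon\big(U_n(c_\sigma)-u_n\big)\ \text{ at }x_0,\qquad u_n+\varepsilon\big[U_n(c_\sigma)-u_n\big]_+\ \text{ at }x_i,\ i\ge1.$$

Since $v_n>u_n$, Lemma 6(b) shows that $w_n$ is the unique maximizer in both cases, with value $u_{n+1}$. This completes the induction and shows that $\rho_n(x_i)=\{w_n\}$.

We have $L_n(c_{w_n})=v_n$, and the transitions at $x_0$ are exact. Hence $L_n(x_0)=u_n$ by induction. Now let $i\ge1$. Every feasible distribution for action $w_n$ at $x_i$ is obtained from $A_{w_n}(i,\cdot)$ by moving mass from registers to $c_{w_n}$. Since

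$$L_n(x_j)\le u_n<v_n=L_n(c_{w_n}),$$

the minimum is attained by moving no mass. This is (4).

The bound on the lengths of the intervals is immediate. For Assumption 1, take the member MDP in which each action $\sigma$ at each register gives $c_\sigma$ probability $\varepsilon$, and use Lemma 6(a). □

**Proof of Theorem 8.** Fix a universal counter machine with printable letters $\mathsf S,0,1,\mathsf O$, which simulates step by step the program encoded by its input. We use only this machine and at most five registers, so the numbers of states and actions are bounded.

We describe each $A_\sigma$ by assignments to the lower values of the registers. Registers not mentioned keep their values, and the letters $\circ$ and $\dashv$ make no assignment. Register $x_1$ is never assigned, so it holds $0$.

(a) Take a computable rational sequence converging to $\alpha$. Clip its $j$th term to $[0,1-2^{-j}]$ and round it down to a multiple $a_j$ of $2^{-j}$. Then $a_j\to\alpha$, and $(a_j)$ is nondecreasing if the original sequence is. Use the assignments

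$$\mathsf S:\ x_2\leftarrow x_0,\ x_3\leftarrow x_1;\qquad 0:\ x_3\leftarrow\frac{x_3+x_1}2;\qquad 1:\ x_3\leftarrow\frac{x_3+x_2}2;\qquad \mathsf O:\ x_4\leftarrow x_3.$$

For $j=1,2,\ldots$, the program computes the binary expansion $a_j=0.b_1\cdots b_k$ and prints $\mathsf S\,b_k\cdots b_1\,\mathsf O$.

Let $n_j$ be the position of the $j$th letter $\mathsf S$ in the trace. By (4), this letter stores $u_{n_j}$ in $x_2$ and clears $x_3$. The digits then build $a_ju_{n_j}$ in $x_3$, and $\mathsf O$ copies it to $x_4$. Thus $L_n(x_4)$ takes the values

$$0,\quad a_1u_{n_1},\quad a_2u_{n_2},\quad\ldots \tag{A.4}$$

in order, each for a finite positive time. Since $u_n$ increases to $1$, this sequence converges to $\alpha$, and it is nondecreasing if $(a_j)$ is.

Consider a stationary policy that uses $\mathsf O$ at $x_4$, $1$ at $x_3$ and $\mathsf S$ at $x_2$. In every member MDP, it leads from $x_4$ to some $c_\sigma$, and then to $t$, with probability one. The optimal interval at $s=x_4$ is therefore $[1,1]$.

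(b) For $\alpha=1$, use a program that prints nothing and take $s=x_0$. Otherwise choose a rational $h$ with $\alpha<h<1$. The computable number $\alpha/h$ has a computable binary expansion $0.b_1b_2\cdots$. Indeed, the expansion is eventually periodic if the number is rational, and is found by successive comparisons if it is irrational.

The program waits, prints $\mathsf S$ once, and then prints $b_1,b_2,\ldots$. Since $u_n\to1$ uniformly over programs, the wait can be fixed in advance so that $u_{n_0}\ge h$ at the position $n_0$ of $\mathsf S$ in the trace. The rational number $u_{n_0}$ does not depend on the $A_\sigma$. So, with the program fixed, we may put $\lambda=h/u_{n_0}$ and use

$$\mathsf S:\ x_3\leftarrow\lambda x_0+(1-\lambda)x_1;\qquad 0:\ x_3\leftarrow\frac{x_2+x_3}2;\qquad 1:\ x_2\leftarrow\frac{x_2+x_3}2.$$

After $\mathsf S$, the registers $x_2$ and $x_3$ hold $0$ and $h$. After $j$ digits they hold $h\cdot0.b_1\cdots b_j$ and that number plus $h2^{-j}$. Both converge to $\alpha$. At every other state, the lower iterates are constant or equal to the upper iterates, so they also converge. □

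**Proof of Theorem 9.** Apply Lemma 6 to a fixed counter machine that prints nothing and whose halting on input $m$ is undecidable [13]. Then $\Gamma=\{\circ,\dashv\}$. Add three states:

- $d_\dashv$ moves to $t$ with probability $3/4$ and to $r$ with probability $1/4$;
- $d_\circ$ moves to $t$ and to $r$ with probabilities in $[1/4,3/4]$;
- $s$ has an action for each $\sigma\in\Gamma$, which moves to $c_\sigma$ and to $d_\sigma$ with probability $1/2$ each.

Assumptions 2 and 3 hold, and only the action at $d_\circ$ is uncertain. The optimal interval at $s$ is $[7/8,7/8]$. The upper iterates at $s$, and both iterates at every other state, are nondecreasing and have the optimal limits.

For $n\ge1$, both states $d_\sigma$ have upper value $3/4$, so $\rho_n(s)=\{w_n\}$. Hence $L_1(s)=0$ and, for $n\ge1$,

$$L_{n+1}(s)=\frac{v_n}2+\begin{cases}1/8&\text{if }w_n=\circ,\\ 3/8&\text{if }w_n\ne\circ.\end{cases} \tag{A.5}$$

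This sequence is nondecreasing. Its limit is $7/8$ if the machine halts and $5/8$ otherwise, which proves (a).

If the machine halts at step $j$, the error at $s$ is at least $1/4$ for all $n\le2j$. A computable bound as in (b) would bound the halting time computably in $m$, and halting would be decidable. □

**Proof of Theorem 10.** We use the fact that finiteness of a computably enumerable set, given by its index, is $\Sigma^0_2$-complete [14].

(a) The Cauchy condition for the computable rational sequence $L_n(s)$ is a $\Pi^0_3$ statement.

For hardness, the cited fact shows that any $\Pi^0_3$ statement can be put effectively in the form "$W_i$ is finite for every $i\ge1$", with uniformly computably enumerable sets $W_i$. Enumerate these sets in parallel. Output $0$ at every stage, and also output $2^{-i}$ whenever a new element enters $W_i$. The resulting sequence $(a_j)$ of dyadic rationals converges if and only if every $W_i$ is finite.

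The construction in the proof of Theorem 8(a) applies to any computable sequence of dyadic rationals in $[0,1)$, and is effective in its program. By (A.4), $L_n(x_4)$ converges if and only if $(a_j)$ does.

(b) With oracle $\emptyset''$, find the set $\mathcal R$ of matrices that occur infinitely often in (2), and a time $N$ from which only these occur. Let $H$ be the rational subspace of vectors fixed by every matrix in $\mathcal R$. We claim that $L_n$ converges if and only if

$$\inf_{n\ge N}\ \min_{y\in H}\|L_n-y\|_\infty=0. \tag{A.6}$$

If the limit exists, it lies in $H$, so (A.6) holds. Conversely, suppose $\|L_n-y\|_\infty<\eta$ with $y\in H$ and $n\ge N$. All later matrices fix $y$ and are nonexpansive in this norm, so all later iterates are within $\eta$ of $y$. Thus (A.6) makes the sequence Cauchy. The inner minimum is a rational linear program, so (A.6) is a $\Pi^0_2$ statement, which the oracle decides.

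For hardness, take a machine that never halts and prints the letter $1$ whenever a new element enters a given computably enumerable set. Use the construction of Theorem 9, adding a copy $d_1$ of $d_\dashv$ and the corresponding action at $s$. Equation (A.5) still holds, and $w_n=\circ$ for all odd $n$. Hence $L_n(s)$ converges if and only if the set is finite. The iteration converges at all other states. □

## References

[1] R. Givan, S. Leach, T. Dean, Bounded-parameter Markov decision processes, Artificial Intelligence 122 (2000) 71–109.

[2] D. Wu, X. Koutsoukos, Reachability analysis of uncertain systems using bounded-parameter Markov decision processes, Artificial Intelligence 172 (2008) 945–954.

[3] A. Puggelli, W. Li, A.L. Sangiovanni-Vincentelli, S.A. Seshia, Polynomial-time verification of PCTL properties of MDPs with convex uncertainties, in: Proc. CAV, 2013.

[4] M. Suilen, G.A. Pérez, The complete computational complexity of discounted robust Markov decision processes, arXiv:2612.22698, 2026.

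[5] S. Haddad, B. Monmege, Interval iteration algorithm for MDPs and IMDPs, Theoretical Computer Science 735 (2018) 111–131.

[6] A. Abate, T. Badings, G. De Giacomo, F. Fabiano, Best-effort policies for robust Markov decision processes, arXiv:2508.07790, 2025.

[7] M. Zinkevich, A. Greenwald, M.L. Littman, Cyclic equilibria in Markov games, in: Advances in Neural Information Processing Systems 18, 2005.

[8] N. Balaji, S. Kiefer, P. Novotný, G.A. Pérez, M. Shirmohammadi, On the complexity of value iteration, in: Proc. ICALP, 2019; arXiv:1807.04920.

[9] A. Varonka, K. Watanabe, On piecewise affine reachability with Bellman operators, arXiv:2502.19923, 2025.

[10] H.T. Siegelmann, E.D. Sontag, On the computational power of neural nets, Journal of Computer and System Sciences 50 (1995) 132–150.

[11] E. Specker, Nicht konstruktiv beweisbare Sätze der Analysis, Journal of Symbolic Logic 14 (1949) 145–158.

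[12] X. Zheng, K. Weihrauch, The arithmetical hierarchy of real numbers, Mathematical Logic Quarterly 47 (2001) 51–65.

[13] M.L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

[14] R.I. Soare, Recursively Enumerable Sets and Degrees, Springer, 1987.
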